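# A Short Proof of the Morvai–Weiss Theorem on Inferring the Conditional Mean

Claude

*Autonomous unpublished manuscript*

**Abstract.** Morvai and Weiss showed how to estimate the conditional mean of an unknown stationary real-valued time series, consistently with probability one, at the recurrence times of quantized blocks. They also found a Markov chain that marks the limits of their estimator. We give a short proof of their whole theorem. The positive parts come from the invariance of a first return map. The negative part comes from changing the last letter of a path.

## Introduction and Statement of Results

Cover (1975) asked whether one can learn $E(X_{n+1}\mid X_0,\dots,X_n)$ from the data $X_0,\dots,X_n$, with an error that vanishes almost surely, knowing only that the time series is binary, stationary and ergodic. Bailey (1976) and Ryabko (1988) showed that one cannot. The backward problem, in which the data extend further and further into the past, does have a solution; see Ornstein (1978) and Morvai, Yakowitz and Györfi (1996).

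The forward problem becomes solvable if the statistician may choose when to predict. Morvai (2003) proved this for binary time series, and Morvai and Weiss (2004), (2005) treated real-valued ones. Later work on such estimators includes Morvai and Weiss (2021). This note gives a simpler proof of the theorem of Morvai and Weiss (2005), whose notation we keep.

Let $\{X_n\}$ be stationary and real-valued. Without loss of generality it is indexed by all the integers. Write $X_m^n=(X_m,\dots,X_n)$. The space $\mathbb R^{*-}$ of pasts $x=(\dots,x_{-1},x_0)$ carries the metric
$$
d^*(x,y)=\sum_{i=0}^\infty 2^{-i-1}\frac{|x_{-i}-y_{-i}|}{1+|x_{-i}-y_{-i}|}.
$$
For integrable $X_0$, fix a Borel function $e$ on $\mathbb R^{*-}$ with $e(X_{-\infty}^0)=E(X_1\mid X_{-\infty}^0)$.

**Definition.** We call $E(X_1\mid X_{-\infty}^0)$ *almost surely continuous* if there is a set $B$ with $P(X_{-\infty}^0\in B)=1$ such that the restriction of $e$ to $B$ is $d^*$-continuous.

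The estimator is as follows. Let $[x]^k$ be the dyadic interval $[i2^{-k},(i+1)2^{-k})$ that contains $x$, and quantize blocks letter by letter. Put $\lambda_0=0$ and
$$
\lambda_n=\lambda_{n-1}+\min\{t>0:\ [X_t^{\lambda_{n-1}+t}]^n=[X_0^{\lambda_{n-1}}]^n\}. \tag{1}
$$
There are only countably many quantized blocks, so these times are almost surely finite by Poincaré recurrence. By induction, $\lambda_n\ge n$, and whether $\lambda_n=l$ is decided by $[X_0^l]^n$. Let $f_j$ select a point from each dyadic interval of length $2^{-j}$, and put
$$
m_n=\frac1n\sum_{j=0}^{n-1}f_j([X_{\lambda_j+1}]^j).
$$
By (1), for each $i\ge0$ the intervals $[X_{\lambda_j-i}]^j$, $j\ge i$, decrease. Their closures therefore meet in the single point
$$
\tilde X_{-i}=\lim_{j\to\infty}X_{\lambda_j-i}.
$$
We write $\tilde X=(\dots,\tilde X_{-1},\tilde X_0)$.

**Theorem** (Morvai and Weiss (2005)).

(i) *For every stationary real-valued time series with $E(X_0^2)<\infty$, almost surely*
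$$
\lim_{n\to\infty}m_n=\lim_{n\to\infty}E(X_{\lambda_n+1}\mid[X_0^{\lambda_n}]^n)=e(\tilde X),
$$
*and hence $|m_n-E(X_{\lambda_n+1}\mid[X_0^{\lambda_n}]^n)|\to0$.*

(ii) *If also $E(X_1\mid X_{-\infty}^0)$ is almost surely continuous, then almost surely*
$$
|m_n-E(X_{\lambda_n+1}\mid X_0^{\lambda_n})|\to0.
$$

(iii) *Some stationary ergodic Markov chain with countably many states, all in $[0,1]$, satisfies*
$$
P\Big(\limsup_{n\to\infty}|m_n-E(X_{\lambda_n+1}\mid X_0^{\lambda_n})|>0\Big)>0.
$$

**Remarks.**

The original proof of (i) builds a backward copy of the stopping times. It shows by an estimate at dyadic endpoints that $\tilde X$ falls in the correct half-open intervals. It then extends $\tilde X$ to a two-sided process and applies martingale convergence to that process. We replace these steps by the identity
$$
E(X_{\lambda_n+1}\mid[X_0^{\lambda_n}]^n)=E(e(\tilde X)\mid[X_0^{\lambda_n}]^n).
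$$
Part (ii) needs no further martingale.

About half of the original proof is devoted to (iii). It computes the conditional laws of the $X_{\lambda_n}$, proves their independence given an event that depends on the entire future, and applies the Borel–Cantelli lemma. We keep the mechanism of that example, namely nonzero states of total mass about $1/n$ inside $[0,2^{-n})$. With a different chain, one telescoping inequality is enough.

Several other ingredients are borrowed. The invariance of the first return map is classical (Kakutani (1943)). Lemma 1 of Morvai, Yakowitz and Györfi (1996) is a backward, one-coordinate relative of Step 1. The conclusion of Step 1 is a conditional identity in distribution of the kind studied by Berti, Pratelli and Rigo (2004). Step 3 is the usual averaging argument, as in Morvai (2003) and the original proof. Step 4 shortens the oscillation argument of Morvai and Weiss (2004), (2005). Our comparisons are with these proofs; we have seen only the abstract of Morvai and Weiss (2021).

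## Proofs

We use four textbook facts.

- *Poincaré recurrence.* Under a probability preserving map, almost every point of a measurable set returns to that set.
- *Lévy's theorem.* If the $\sigma$-fields $\mathcal G_n$ increase and $Z$ is integrable and measurable with respect to $\sigma(\bigcup_n\mathcal G_n)$, then $E(Z\mid\mathcal G_n)\to Z$ almost surely.
- *The martingale strong law.* The averages of a martingale difference sequence with bounded second moments tend to zero almost surely.
- An irreducible stationary Markov chain on a countable set is ergodic.

We work on the sequence space $\mathbb R^{\mathbb Z}$, with $X=X_{-\infty}^\infty$ the identity map and $T$ the left shift. Put
$$
W_n=[X_0^{\lambda_n}]^n,\qquad Y_n=(\dots,X_{\lambda_n-1},X_{\lambda_n})\in\mathbb R^{*-}.
$$
The word $W_n$ takes countably many values, and $W_{n+1}$ determines both $W_n$ and $[X_{\lambda_n+1}]^n$. The word $W_n$ also determines the box
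$$
C_n=\{x\in\mathbb R^{*-}:\ x_{-i}\in[X_{\lambda_n-i}]^n\text{ for }0\le i\le n\}.
$$
This box contains $Y_n$, and its closure contains $\tilde X$, so
$$
d^*(x,\tilde X)\le 2^{1-n}\quad\text{for all }x\in C_n. \tag{2}
$$
In particular $Y_n\to\tilde X$, and $\tilde X$ is measurable with respect to $\sigma(W_0,W_1,\dots)$.

*Proof of the Theorem.*

**Step 1.** *For fixed $n$, the pairs $(W_n,T^{\lambda_j}X)$, $j\ge n$, all have the same law. In particular, taking $n=0$, every $T^{\lambda_j}X$ has the law of $X$.*

First let $C$ be any Borel set, and let $r$ and $s$ be the first return times to $C$ under $T$ and $T^{-1}$ respectively. Both are finite almost everywhere on $C$, and $T^t$ maps $C\cap\{r=t\}$ onto $C\cap\{s=t\}$. So for every Borel set $F$,
$$
P(C\cap\{T^rX\in F\})=\sum_{t\ge1}P(C\cap\{s=t\}\cap F)=P(C\cap F). \tag{3}
$$

Now fix $j\ge n$, and let $u$ be a value of $[X_0^{\lambda_j}]^{j+1}$, of length $l+1$ say. Since $\lambda_j$ is a stopping time for the quantized sequence, the event that this value is taken is the cylinder $C=\{[X_0^l]^{j+1}=u\}$. On $C$ we have $\lambda_j=l$ and, by (1), $\lambda_{j+1}=l+r$. Thus (3), applied to $T^{-l}F$, reads
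$$
P(C\cap\{T^{\lambda_{j+1}}X\in F\})=P(C\cap\{T^{\lambda_j}X\in F\}).
$$
Each event $\{W_n=w\}$ is a countable disjoint union of such cylinders. Summing over them shows that the pairs with indices $j$ and $j+1$ have the same law.

**Step 2.** *The past $\tilde X$ has the law of $X_{-\infty}^0$, and $E(X_{\lambda_n+1}\mid W_n)\to e(\tilde X)$ almost surely.*

By Step 1 the pairs $(W_n,Y_j)$, $j\ge n$, have a common law. They converge almost surely, hence in law, to $(W_n,\tilde X)$. Therefore
$$
(W_n,\tilde X)\ \text{ and }\ (W_n,Y_n)\ \text{ have the same law.} \tag{4}
$$
The case $n=0$ gives the first claim.

It follows from this and Step 1 that $e(\tilde X)$, $e(Y_n)$ and $X_{\lambda_n+1}$ are integrable. By stationarity, $E(X_{l+1}\mid X_{-\infty}^l)=e(X_{-\infty}^l)$ for each $l$. Using this on each of the events $\{\lambda_n=l\}\in\sigma(X_0^l)$, we get
$$
E(X_{\lambda_n+1}\mid X_0^{\lambda_n})=E(e(Y_n)\mid X_0^{\lambda_n}). \tag{5}
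$$
Condition (5) on $W_n$, then apply (4) and Lévy's theorem:
$$
E(X_{\lambda_n+1}\mid W_n)=E(e(Y_n)\mid W_n)=E(e(\tilde X)\mid W_n)\longrightarrow e(\tilde X)\quad\text{almost surely.}
$$

**Step 3.** *Almost surely $m_n\to e(\tilde X)$, which completes the proof of (i).*

The variable $\xi_j=f_j([X_{\lambda_j+1}]^j)$ is a function of $W_{j+1}$ and lies within $2^{-j}$ of $X_{\lambda_j+1}$. Hence $E(\xi_j^2)\le E\big((|X_1|+1)^2\big)$ by Step 1, and $E(\xi_j\mid W_j)\to e(\tilde X)$ by Step 2. Write
$$
m_n=\frac1n\sum_{j=0}^{n-1}\big(\xi_j-E(\xi_j\mid W_j)\big)+\frac1n\sum_{j=0}^{n-1}E(\xi_j\mid W_j).
$$
Almost surely, the first average tends to zero by the martingale strong law, and the second tends to $e(\tilde X)$.

**Step 4.** *Part (ii) holds.*

By Steps 1 and 2, almost surely $\tilde X\in B$ and $Y_n\in B\cap C_n$ for every $n$. On each of the countably many events $\{W_n=w\}\in\sigma(X_0^{\lambda_n})$, the set $B\cap C_n$ is fixed. So (5) gives, almost surely,
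$$
\inf_{B\cap C_n}e\ \le\ E(X_{\lambda_n+1}\mid X_0^{\lambda_n})\ \le\ \sup_{B\cap C_n}e.
$$
Both bounds tend to $e(\tilde X)$, by (2) and the continuity of $e|_B$ at $\tilde X$. By Step 3, $m_n$ has the same limit.

**Step 5.** *Part (iii) holds.*

Let $\nu$ be the probability measure that gives mass $\frac1{k(k+1)}$ to $2^{-k}$ for $k\ge1$, and let $a>0$ be its mean. Then $\nu\big((0,2^{-n})\big)=\frac1{n+1}$. On the states $0,\frac12,\frac14,\dots$ take the transition probabilities
$$
p(0,\cdot)=\tfrac23\delta_0+\tfrac13\nu,\qquad p(x,\cdot)=\tfrac13\delta_0+\tfrac23\nu\quad(x\ne0).
$$
All transitions have positive probability, and $\frac12\delta_0+\frac12\nu$ is invariant. This defines a stationary ergodic chain, and from every state $x$,
$$
p\big(x,(0,2^{-n})\big)\ge\frac1{3(n+1)}. \tag{6}
$$

Here $e(x)=a/3$ if $x_0=0$, and $e(x)=2a/3$ otherwise. By Steps 2 and 3, $m_n\to a/3$ on the event $\{\tilde X_0=0\}$, which has probability $\frac12$. By (5), $E(X_{\lambda_n+1}\mid X_0^{\lambda_n})=2a/3$ whenever $X_{\lambda_n}\ne0$. So it suffices to show that almost surely $X_{\lambda_n}\ne0$ infinitely often.

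Fix $N$ and put
$$
G_n=\{X_{\lambda_N}=X_{\lambda_{N+1}}=\dots=X_{\lambda_n}=0\},\qquad G=\bigcap_{n\ge N}G_n.
$$
For $n>N$, split $G_n$ according to the path $X_0^{\lambda_n}$. Since $\lambda_n$ is a stopping time, the pieces are cylinders $\{X_0^{l-1}=v,\ X_l=0\}$ on which $\lambda_n=l$. Change the last letter, replacing each piece by
$$
\{X_0^{l-1}=v,\ 0<X_l<2^{-n}\}.
$$
This leaves $[X_0^l]^n$ unchanged, and with it $\lambda_0,\dots,\lambda_n$. The new events therefore lie in $G_{n-1}\setminus G_n$. They are disjoint, because $v=X_0^{\lambda_n-1}$ on each of them. By (6), each has at least $\frac1{3(n+1)}$ times the probability of $\{X_0^{l-1}=v\}$, and hence of the piece it replaces. Summing over the pieces gives
$$
P(G_{n-1})-P(G_n)\ \ge\ \frac{P(G_n)}{3(n+1)}\ \ge\ \frac{P(G)}{3(n+1)}.
$$
The left sides sum to at most one, while the harmonic series diverges. So $P(G)=0$ for every $N$, as required. We conclude that
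$$
P\Big(\limsup_{n\to\infty}|m_n-E(X_{\lambda_n+1}\mid X_0^{\lambda_n})|\ge\frac a3\Big)\ge\frac12 .\qquad\blacksquare
$$
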